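\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\w}{\mathfrak{w}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\parr}{par}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}

\title{Brownian Local Time and the Number of Pattern Changes in Penalized Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
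\noindent
Quantile regression with a Lasso, Fused Lasso or SLOPE penalty selects a pattern of zero and equal coefficients. At a single quantile level, the limiting distribution of this pattern is known. We ask how often the selected pattern changes as the level runs through an interval on which the true pattern is constant.

For polyhedral penalties in fixed dimension, we prove that the number of changes, divided by $\sqrt n$, converges in distribution to a weighted sum of local times of a multivariate Brownian bridge. The convergence holds at the process level, jointly with the score, and allows heteroscedastic errors. The weights are explicit ratios of moments of random determinants. They are not determined by the Hessian and the score covariance, which govern the pattern at any fixed level.

Asymptotically, the selected pattern therefore either never changes or changes on the order of $\sqrt n$ times. We also obtain the limit law for the number of sign changes of a null coefficient in the ordinary regression quantile process.
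\end{abstract}

\section{Introduction}

Quantile regression is usually fitted at many levels, and differences between the models selected at these levels invite interpretation. It is therefore useful to know how many differences are produced by noise alone.

We consider the estimators
\begin{equation}\label{objective}
\hat\theta_n(\tau)\in\underset{\theta\in\R^p}{\operatorname{argmin}}\ \frac1n\sum_{i=1}^n|y_i-x_i^T\theta|_\tau+n^{-1/2}f(\theta),\qquad 0<\tau<1,
\end{equation}
where $|r|_\tau=\tau r+\max(-r,0)$ is the quantile loss \cite{KB} and $f$ is a polyhedral penalty. Each such penalty induces a notion of \emph{pattern}: signs for the Lasso, blocks of equal neighbors for the Fused Lasso, and signed, ordered clusters for SLOPE \cite{GSST,HWBK}.

For least squares, the limiting distribution of the Lasso under this scaling was found in \cite{KF}, and that of general polyhedral patterns in \cite{HWBK}. Hejn\'y, Wallin and Bogdan \cite{HWB} extended pattern convergence to general losses by means of stochastic Lipschitz differentiability. Their result covers \eqref{objective} at a fixed $\tau$ and is our starting point. Concerning the dependence on $\tau$, Gaussian limits of the regression quantile and rank score processes are given in \cite{GJ}, and Portnoy \cite{P91} showed that the unpenalized path has $O_p(n\log n)$ breakpoints. For the $\ell_1$ penalty, \cite{BC} gives error and sparsity bounds that are uniform in $\tau$. Zheng, Peng and He \cite{ZPH} point out that the selected variables can vary under slight changes of $\tau$, and propose an adaptive penalty as a remedy. To our knowledge, neither the order nor the distribution of the number of these changes has been determined.

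Our main result, Theorem~\ref{main}, determines both. The number of changes is of order $\sqrt n$, and its limit is a weighted local time on the walls that separate the patterns in the Gaussian limit problem of \cite{HWB}. Corollary~\ref{dichotomy} shows that no intermediate behavior occurs: a pattern that changes at all changes on the order of $\sqrt n$ times.

The closest probabilistic results concern level crossings. Their relation to local time is classical for random walks \cite{Chung,Borodin}, and is also known for discretized diffusions \cite{Azais} and the empirical process \cite{Khosh}. With one covariate and i.i.d.\ errors, our count is the number of level crossings of a random walk bridge. In general the score is evaluated at an estimator that moves in several directions, and it is no longer a partial sum process. We handle this by summing over the sets of interpolated observations and applying a local limit theorem. That device comes from the finite-sample density in \cite{KB} and was developed by Portnoy \cite{P91,P12}. We use it to compute the one- and two-point intensities of pattern changes, with control down to levels that are almost $1/n$ apart.

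Section~1.1 explains the result informally, and Section~1.2 states the assumptions. Section~2 describes the solution path. Section~3 contains the main theorem and its proof. Section~4 treats pattern stability, Section~5 gives examples, and Section~6 discusses the scope of the result. Three lemmas are proved in the appendix.

\subsection{Overview of the asymptotics}

At a fixed level, the rescaled error converges to the minimizer of
\begin{equation}\label{limitproblem}
\tfrac12u^TC(\tau)u-u^TW(\tau)+f'(\theta_0(\tau);u),
\end{equation}
where $C(\tau)$ is the Hessian of the risk and $W(\tau)$ is Gaussian \cite{HWB}. The selected pattern is determined by the cell of a polyhedral partition of $\R^p$ that contains $W(\tau)$. As a function of $\tau$, $W$ is a Brownian bridge, so once it touches a wall between two cells it crosses that wall infinitely often. The sample path instead takes about $n$ steps of size $n^{-1/2}$, which suggests about $\sqrt n$ crossings.

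This reasoning does not prove a limit theorem. The usual linear approximation of the score has an error of order $n^{-1/4}$, which is much larger than one step. It also cannot identify the constants: Example~\ref{ex:one} gives two designs with the same problem \eqref{limitproblem} and different limits for the number of changes.

\subsection{Model assumptions and notation}

The observations $(y_i,x_i)$ are i.i.d., with $x=(1,z)\in\R^p$ and $p\ge2$ fixed. The penalty is
\[
f(\theta)=\max\{v_1^T\theta,\dots,v_M^T\theta\}\ge0,
\]
where every $v_j$ has first coordinate zero, so the intercept is not penalized. As in \cite{GSST,HWB}, we identify the pattern of $\theta$ with the subdifferential $\partial f(\theta)$, a face of the polytope $\partial f(0)$. Fix $0<a<b<1$. We assume throughout:
\begin{itemize}
\item[i)] The vector $z$ has a density on $\R^{p-1}$, and $\E e^{c\|z\|}<\infty$ for some $c>0$.
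\item[ii)] The conditional distribution function $F(\cdot\,|x)$ of $y$ has a density $g(\cdot\,|x)$ that is bounded and Lipschitz, uniformly in $x$.
\item[iii)] There is a Lipschitz map $\theta_0:[a,b]\to\R^p$ with $F(x^T\theta_0(\tau)|x)=\tau$ almost surely. With $g_\tau(x)=g(x^T\theta_0(\tau)|x)$, the matrix $C(\tau)=\E[g_\tau(x)xx^T]$ is positive definite on $[a,b]$.
\item[iv)] The true pattern $S=\partial f(\theta_0(\tau))$ does not depend on $\tau\in[a,b]$.
\end{itemize}
Conditions ii)--iv) hold in the \emph{location model} $y=x^T\theta^*+\varepsilon$, where $\varepsilon$ is independent of $x$ and has a positive Lipschitz density. No moments of $\varepsilon$ are needed.

Write $\mu=\E x$, $\Sigma=\E xx^T$, $\bar x=n^{-1}\sum_i x_i$, and
\[
\Psi_n(\tau,\theta)=\sum_{i=1}^nx_i\big(\tau-\1\{y_i<x_i^T\theta\}\big),\qquad W_n(\tau)=n^{-1/2}\Psi_n(\tau,\theta_0(\tau)).
\]
By the central limit theorem for VC classes \cite{VW}, $W_n$ converges weakly, in the uniform norm on $[a,b]$, to $W=\Sigma^{1/2}B$. Here $B$ is a standard $p$-dimensional Brownian bridge.

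For a face $A$, let $\parr(A)$ be the linear space parallel to $\aff(A)$. The \emph{pattern space} $L_A=\parr(A)^\perp$ contains the first coordinate vector $e_1$. For a face $A$ of $S$, set
\[
K_A=\{u:\operatorname{argmax}_{v\in S}v^Tu=A\},
\]
which is an open cone in $L_A$. By iv) and compactness, $\theta_0(\tau)\in L_A$ and, for all sufficiently small $u$, uniformly in $\tau\in[a,b]$,
\begin{equation}\label{localpattern}
\partial f(\theta_0(\tau)+u)=A\iff u\in K_A.
\end{equation}

We write $\tO(r_n)$ for a quantity bounded by $r_n(\log n)^K$ for large $n$, where $K$ is a deterministic constant. An event has \emph{overwhelming probability} if its complement has probability $O(n^{-K})$ for every $K$. The letter $c$ denotes positive constants.

\section{Pattern changes along the solution path}

If \eqref{objective} has several minimizers, let $\hat\theta_n(\tau)$ be the centroid of the solution set. We shall see that this set is then a segment joining $\hat\theta_n(\tau-)$ and $\hat\theta_n(\tau+)$.

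\begin{definition}
A \emph{pattern change} at $\tau$ is a difference between the pattern of $\hat\theta_n(\tau)$ and that of $\hat\theta_n(\tau-)$ or $\hat\theta_n(\tau+)$, the two sides being counted separately. We denote the number of changes in $[a,t]$ by $N_n(t)$.
\end{definition}

For the Lasso, $N_n(t)$ is the total number of times that a variable enters or leaves the model.

We say that $\theta$ \emph{interpolates} observation $i$ if $y_i=x_i^T\theta$. If $h$ is the set of observations interpolated by $\theta$, then $\theta$ solves \eqref{objective} if and only if
\begin{equation}\label{KKT}
\Psi_n(\tau,\theta)\in\sum_{i\in h}[0,1]x_i+\sqrt n\,\partial f(\theta).
\end{equation}
By i) and ii), the following hold almost surely for every face $A$, with $s=\dim L_A$. The projections of any $s$ of the $x_i$ onto $L_A$ are linearly independent, and no point of $L_A$ interpolates more than $s$ observations. Thus each set $h$ of size $s$ is interpolated by a unique $\theta_h\in L_A$.

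\begin{lemma}\label{path}
Almost surely, the following hold on $p/n<\tau<1-p/n$. The path $\hat\theta_n$ is piecewise constant, and every change is between a face $A$ and a facet $A'$ of $A$. The changes between $A$ and $A'$ correspond bijectively to the pairs $(h,\tau)$ with $|h|=\dim L_A$ and
\begin{equation}\label{change}
\partial f(\theta_h)=A,\qquad \Psi_n(\tau,\theta_h)\in\sum_{i\in h}[0,1]x_i+\sqrt n\,A'.
\end{equation}
For given $A,A',h$ there is at most one such $\tau$.
\end{lemma}

\begin{proof}
Partition the parameter space into cells according to the pattern $A$ and the sets $J_-,h,J_+$ of negative, zero and positive residuals. A nonempty cell has dimension $p-\dim A-|h|$. We call cells of dimension $0$ and $1$ vertices and edges. By \eqref{KKT}, optimality depends only on the cell.

If a cell is optimal at $\tau$, the first coordinate of \eqref{KKT} gives $|J_-|\le n\tau\le|J_-|+|h|$, so $J_-$ and $J_+$ are nonempty. With $X_\pm=\sum_{i\in J_\pm}x_i$, we also have
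\[
\tau X_+-(1-\tau)X_-\in H:=\operatorname{span}\{x_i:i\in h\}+\sqrt n\,\aff(A).
\]
Fix $A$ and a deterministic partition $(J_-,h,J_+)$, and condition on $(x_i)_{i\in h}$. Then $X_+$ and $-X_-$ are independent and have densities on two distinct parallel hyperplanes. If $\dim H\le p-2$, the inclusion puts $-X_-$ in $\aff(H\cup\{X_+\})$. This space has dimension at most $p-1$ and is not the hyperplane carrying $-X_-$, so the event has probability zero. If $\dim H=p-1$, inclusion at two levels puts both $X_+$ and $-X_-$ in $H$, which also has probability zero. There are finitely many choices of $A$ and the partition. Hence, almost surely, only vertices and edges are ever optimal, and each edge is optimal at no more than one level.

The solution set is compact and convex, so it is a point or a segment. On an optimal segment every convex summand of the objective is affine, so the interior of the segment is a single edge. Thus non-uniqueness occurs at finitely many levels. Between these levels the solution is a constant vertex, since each vertex is optimal on a closed set of levels. The difference between the objective values at the ends of an optimal edge is affine in $\tau$. It is not identically zero, by uniqueness at nearby levels, so it changes sign. The two ends are therefore the left and right limits of the path.

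A change is now an optimal edge, with pattern $A'$ and interpolated set $h$, together with an endpoint whose pattern $A$ differs from $A'$. The endpoint has $A\supsetneq A'$ and interpolates a set $h'\supseteq h$, and
\[
\dim A+|h'|=p=\dim A'+|h|+1.
\]
So $A'$ is a facet of $A$ and $h'=h$. The residual signs at the endpoint agree with those on the edge, and \eqref{KKT} for the edge is \eqref{change}.

Conversely, assume \eqref{change}. There is $u\in L_{A'}\setminus L_A$ with $x_i^Tu=0$ for all $i\in h$, and we can choose its sign so that $\operatorname{argmax}_{v\in A}v^Tu=A'$. For small $\eta>0$, the points $\theta_h+\eta u$ lie on the unique edge at $\theta_h$ with pattern $A'$. This edge is optimal at $\tau$ by \eqref{KKT}.
\end{proof}

The next lemma localizes the path and bounds its increments. It is proved in Appendix~\ref{app:good}.

\begin{lemma}\label{good}
There is an event $\Omega_n$ of overwhelming probability on which the following hold uniformly over levels in $[a,b]$.
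\begin{itemize}
\item[(a)] $\max_i\|x_i\|\le\log^2n$ and $\bar x-\mu=\tO(n^{-1/2})$.
\item[(b)] Every minimizer $\theta$ at level $\tau$ satisfies $u:=\sqrt n(\theta-\theta_0(\tau))=\tO(1)$.
\item[(c)] The rescaled errors $u,u'$ of minimizers at levels $\tau,\tau'$ satisfy
\[
u'-u=\tO\big(|\tau'-\tau|^{1/2}+n^{-1/2}\big).
\]
\item[(d)] An interval of length $\tO(1/n)$ contains $\tO(1)$ pattern changes.
\item[(e)] For all $u=\tO(1)$,
\[
n^{-1/2}\Psi_n\big(\tau,\theta_0(\tau)+u/\sqrt n\big)=W_n(\tau)-C(\tau)u+\tO(n^{-1/4}).
\]
\end{itemize}
\end{lemma}

Condition \eqref{change} confines a sum of size $\sqrt n$ to a set that has bounded width in some directions. We therefore need a local limit theorem. To retain the dependence on the whole path $W_n$, we include a weight
\begin{equation}\label{Phi}
\Phi(W)=\exp\Big(\mathrm i\sum_l\omega_l^TW(t_l)\Big),
\end{equation}
where the sum is finite and $\omega_l\in\R^p$, $t_l\in[a,b]$ are fixed. For $r\in\{1,2\}$ distinct levels $\boldsymbol\tau=(\tau_j)_{j\le r}$, let $\gamma_{\boldsymbol\tau}$ be the density of $(W(\tau_j))_{j\le r}$, and put
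\[
\gamma^\Phi_{\boldsymbol\tau}(w)=\gamma_{\boldsymbol\tau}(w)\,\E\big[\Phi(W)\mid W(\tau_j)=w_j,\ j\le r\big].
\]

\begin{lemma}\label{LLT}
Let $n-2p\le n'\le n$, let $\tau_j\in[a,b]$, and let $u_j=\tO(1)$ be deterministic. Let $T_j$ and $W_n^\circ$ be $\Psi_n(\tau_j,\theta_0(\tau_j)+u_j/\sqrt n)$ and $W_n$ with the sums restricted to $n'$ given observations. For $r=2$ put $d=\tau_2-\tau_1>0$. Set $\beta=1/(20p+10)$. The following bounds are uniform.
\begin{itemize}
\item[(a)] Let $r=2$ and $\|u_2-u_1\|\le\sqrt n\,d/\log n$. If $P$ is an orthogonal projection of rank $q$, the probability that $(PT_1,PT_2)$ lies in a given unit ball is $O(n^{-q}d^{-q/2})$.
\item[(b)] Let $r=1$, or let $r=2$ and $d\ge n^{-\beta}$. Put $\tilde T_j=T_j+n^{-1}(0,\chi_j)$, where the $\chi_j$ are standard normal in $\R^{p-1}$, independent of each other and of the data. On $\prod_j\big((n'\tau_j+\mathbb Z)\times\R^{p-1}\big)$, the complex measure $\E[\Phi(W_n^\circ)\1\{(\tilde T_j)_j\in\cdot\}]$ has density
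\[
n^{-rp/2}\Big[\gamma^\Phi_{\boldsymbol\tau}\Big(\big(w_j/\sqrt n+C(\tau_j)u_j\big)_{j\le r}\Big)+O(n^{-1/8})\Big]
\]
with respect to the product of counting and Lebesgue measures. Moreover, $\gamma^\Phi_{\boldsymbol\tau}$ and its gradient are $O(n^{1/20})$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:LLT}.

\section{Asymptotic distribution of pattern changes}

\subsection{Walls and local times}

The optimality condition for \eqref{limitproblem} shows that its minimizer lies in $K_A$ exactly when $W(\tau)\in A+C(\tau)K_A$.

\begin{definition}
Let $\w=(A,A')$, where $A$ is a face of $S$ and $A'$ is a nonempty facet of $A$. The \emph{wall} of type $\w$ is
\[
R_\w(\tau)=A'+C(\tau)K_A.
\]
We write $N_n^\w(t)$ for the number of changes between $A$ and $A'$ in $[a,t]$, in either direction.
\end{definition}

Fix $\w$ and put $s=\dim L_A$, so that $\dim L_{A'}=s+1$ and $\dim A'=p-s-1$. The wall has dimension $p-1$. Its normal $\nu=\nu(\tau)$ is determined up to sign by
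\[
\nu\in L_{A'},\qquad \nu^TC(\tau)u=0\ \text{ for all }u\in L_A,\qquad \nu^T\Sigma\nu=1.
\]
Since $C$ is Lipschitz, we can choose $\nu$ Lipschitz in $\tau$. The process
\[
Z_\w(\tau)=\nu(\tau)^T(W(\tau)-v),\qquad v\in A',
\]
does not depend on the choice of $v$. It is a standard Brownian motion plus a drift with almost surely bounded derivative. Its local time at zero is
\[
\ell_\w(t)=\lim_{\eta\downarrow0}\frac1{2\eta}\int_a^t\1\{|Z_\w(\tau)|<\eta\}\,d\tau;
\]
see \cite[Chapter VI]{RY}.

Let $U$ be a $p\times s$ matrix whose columns form a basis of $L_A$, and let $X$ have the independent rows $x_1^T,\dots,x_s^T$. Define
\begin{equation}\label{kappa}
\begin{gathered}
D=\det(XU),\qquad D'=\det\begin{pmatrix}\mu^TU&\mu^T\nu\\ XU&X\nu\end{pmatrix},\\[4pt]
\kappa_\w(\tau)=\frac{\E\big[|DD'|\prod_{i\le s}g_\tau(x_i)\big]}{\E\big[D^2\prod_{i\le s}g_\tau(x_i)\big]}.
\end{gathered}
\end{equation}
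The function $\kappa_\w$ is positive and continuous, and it does not depend on $U$. The limit of the counting process will be
\begin{equation}\label{Lambda}
\Lambda_\w(t)=\int_a^t\kappa_\w(\tau)\,\1\{W(\tau)\in R_\w(\tau)\}\,d\ell_\w(\tau).
\end{equation}

Its first two moments are given by the next lemma, proved in Appendix~\ref{app:moments}. Take $U$ orthonormal. Let $\Delta$ be the $s$-dimensional volume spanned by the projections of $x_1-\mu,\dots,x_s-\mu$ onto $L_{A'}\cap e_1^\perp$. Put
\begin{align}
k_\w(\tau)&=\frac1{s!}\E\Big[|D|\,\Delta\prod_{i\le s}g_\tau(x_i)\Big],\nonumber\\
\psi_r^\Phi(\boldsymbol\tau)&=\prod_{j\le r}k_\w(\tau_j)\int_{(K_A\times A')^r}\gamma^\Phi_{\boldsymbol\tau}\Big(\big(v_j+C(\tau_j)u_j\big)_{j\le r}\Big)\prod_{j\le r}du_j\,dv_j.\label{psi}
\end{align}
Here $du$ and $dv$ are Lebesgue measures on $L_A$ and $\aff(A')$. If $A'$ is a point, $dv$ is the unit mass.

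\begin{lemma}\label{moments}
For $t\in[a,b]$ and $\Phi$ as in \eqref{Phi},
\[
\E[\Phi(W)\Lambda_\w(t)]=\int_a^t\psi_1^\Phi(\tau)\,d\tau,\qquad \E[\Lambda_\w(t)^2]=\int_a^t\!\!\int_a^t\psi_2^1(\tau_1,\tau_2)\,d\tau_1d\tau_2.
\]
The function $\psi_1^\Phi$ is continuous. The function $\psi_2^1$ is continuous off the diagonal and is $O(|\tau_1-\tau_2|^{-1/2})$.
\end{lemma}

\subsection{Main result}

\begin{theorem}\label{main}
Assume i)--iv). Then, in the uniform norm on $[a,b]$ and jointly over all walls,
\[
\Big(W_n,\ \big(n^{-1/2}N_n^\w\big)_\w\Big)\overset{d}{\longrightarrow}\Big(W,\ (\Lambda_\w)_\w\Big).
\]
For each $t$, the first two moments of $n^{-1/2}N_n^\w(t)$ converge to those of $\Lambda_\w(t)$. With overwhelming probability $N_n=\sum_\w N_n^\w$, so that
\[
\frac{N_n(t)}{\sqrt n}\overset{d}{\longrightarrow}\sum_\w\int_a^t\kappa_\w(\tau)\,\1\{W(\tau)\in R_\w(\tau)\}\,d\ell_\w(\tau).
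\]
\end{theorem}

\begin{proof}
On $\Omega_n$, all minimizers have patterns that are faces of $S$, by Lemma~\ref{good}(b) and \eqref{localpattern}. Lemma~\ref{path} then gives $N_n=\sum_\w N_n^\w$. All counts below are bounded by a power of $n$. Complements of events of overwhelming probability can therefore be ignored in moment calculations. Fix $\w=(A,A')$ and $t\in(a,b]$.

\medskip\noindent\textbf{Step 1:} (discretization of the level)

Put $\tau_k=k/n$. For a vector $m$ with first coordinate $1$, define the prism
\[
\Pi_h(m)=\sum_{i\in h}[0,1](x_i-m)+\sqrt n\,A'\ \subset\ e_1^\perp.
\]
Suppose that $\Psi_n(\tau,\theta_h)=\sum_{i\in h}\lambda_ix_i+\sqrt n\,v$ as in \eqref{change}, and let $k$ be the number of negative residuals. The first coordinate gives $n(\tau-\tau_k)=\sum_i\lambda_i$. Since
\[
\Psi_n(\tau,\theta_h)=\Psi_n(\tau_k,\theta_h)+n(\tau-\tau_k)\bar x,
\]
we obtain $\Psi_n(\tau_k,\theta_h)\in\Pi_h(\bar x)$. Conversely, this inclusion forces $k$ to be the number of negative residuals, and it gives the inclusion in \eqref{change} for some $\tau\in[\tau_k,\tau_k+p/n]$.

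Let $u_{h,k}=\sqrt n(\theta_h-\theta_0(\tau_k))$, and let $\rho_n\ge\log^2n$ be a sufficiently large power of $\log n$. Define
\begin{gather*}
E_{h,k}=\big\{u_{h,k}\in K_A,\ \|u_{h,k}\|\le\rho_n,\ \Psi_n(\tau_k,\theta_h)\in\Pi_h(\bar x)\big\},\\
\tilde N=\sum_{k:\,a\le\tau_k\le t-p/n}\ \sum_{|h|=s}\1_{E_{h,k}}.
\end{gather*}
By Lemma~\ref{path} and Lemma~\ref{good}(b), on $\Omega_n$ the sum $\tilde N$ counts every change of type $\w$ in $[a,t]$ once, except possibly those within $p/n$ of an endpoint. By Lemma~\ref{good}(d),
\begin{equation}\label{tilde}
N_n^\w(t)=\tilde N+\tO(1)\qquad\text{on }\Omega_n.
\end{equation}

\medskip\noindent\textbf{Step 2:} (one change, or two separated changes)

Let $r\in\{1,2\}$ and $\boldsymbol\tau=(\tau_{k_j})_{j\le r}$. If $r=2$, assume that $h_1,h_2$ are disjoint and that the two levels differ by at least $n^{-\beta}$. We claim that, uniformly,
\begin{equation}\label{intensity}
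\E\Big[\Phi(W_n)\prod_{j\le r}\1_{E_{h_j,k_j}}\Big]=(s!)^r\,n^{-r(s+1/2)}\big(\psi_r^\Phi(\boldsymbol\tau)+o(1)\big).
\end{equation}

Condition on the $rs$ observations in $\bigcup_jh_j$. We may assume that their covariates have norm at most $\log^2n$. The vectors $u_j=u_{h_j,k_j}$ are now fixed, and we may assume that they lie in $K_A$ and have norm at most $\rho_n$. In the notation of Lemma~\ref{LLT}, with $n'=n-rs$,
\[
\Psi_n(\tau_{k_j},\theta_{h_j})=T_j+\delta_j,
\]
where $\delta_j=\tO(1)$ is fixed. Because $n\tau_{k_j}$ is an integer, the hyperplane $e_1^\perp-\delta_j$ is one of the slices of $(n'\tau_{k_j}+\mathbb Z)\times\R^{p-1}$.

First replace $\bar x$, $T_j$ and $W_n$ by $\mu$, $\tilde T_j$ and $W_n^\circ$. The parametrization
\[
(\lambda,v)\mapsto\sum_{i\in h_j}\lambda_i(x_i-\mu)+\sqrt n\,v,\qquad(\lambda,v)\in[0,1]^s\times A',
\]
of $\Pi_{h_j}(\mu)$ has Jacobian $n^{(p-s-1)/2}\Delta_j$, where $\Delta_j$ is $\Delta$ computed from $h_j$. The corresponding point $w_j$ of $\Pi_{h_j}(\mu)-\delta_j$ satisfies $w_j/\sqrt n=v+\tO(n^{-1/2})$. By Lemma~\ref{LLT}(b), including its gradient bound, the conditional expectation after the replacements is
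\begin{equation}\label{conditional}
n^{-r(s+1)/2}\Big[\prod_j\Delta_j\int_{(A')^r}\gamma^\Phi_{\boldsymbol\tau}\Big(\big(v_j+C(\tau_{k_j})u_j\big)_j\Big)\prod_jdv_j+\tO(n^{-1/8})\Big].
\end{equation}

We check that the replacements are absorbed by this error term. With overwhelming probability, $\bar x-\mu$, $\tilde T_j-T_j$ and $\Phi(W_n)-\Phi(W_n^\circ)$ are all $\tO(n^{-1/2})$. The convex sets $\Pi_{h_j}(\bar x)$ and $\Pi_{h_j}(\mu)$ are then at Hausdorff distance $\tO(n^{-1/2})$. The product of indicators can thus change only if every $\tilde T_j+\delta_j$ lies in $e_1^\perp$ within $\tO(n^{-1/2})$ of $\Pi_{h_j}(\mu)$, and one of them lies that close to the relative boundary. Each prism is contained in a box with $p-s-1$ sides of length $O(\sqrt n)$ and $s$ sides of length $\tO(1)$. Surface area is monotone for convex sets, so the boundary layer has volume $\tO(n^{(p-s-1)/2-1/2})$. Lemma~\ref{LLT}(b) with $\Phi=1$ bounds the density by $O(n^{-rp/2+1/20})$. The replacements therefore contribute $\tO(n^{1/20-1/2})$ inside the bracket in \eqref{conditional}.

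It remains to integrate over the observations in the $h_j$. Given their covariates, the $u_j$ are independent. By a linear change of variables from the responses, $u_j$ has on $L_A$ the density
\begin{equation}\label{udensity}
n^{-s/2}|D_j|\prod_{i\in h_j}g\big(x_i^T\theta_0(\tau_{k_j})+x_i^Tu/\sqrt n\,\big|\,x_i\big),
\end{equation}
where $D_j$ is $D$ computed from $h_j$ with orthonormal $U$. On $\|u\|\le\rho_n$, the product equals $\prod_ig_{\tau_{k_j}}(x_i)+\tO(n^{-1/2})$. Integrating \eqref{conditional} over these balls multiplies the error by at most a power of $\log n$. The restriction $\|u_j\|\le\rho_n$ can then be removed, because
\[
|\gamma^\Phi_{\boldsymbol\tau}(w)|\le\gamma_{\boldsymbol\tau}(w)=O\big(n^{1/20}e^{-c\|w\|^2}\big).
\]
The restriction on the covariates can be removed by i). This proves \eqref{intensity}.

There are $\binom ns\sim n^s/s!$ sets $h$. Summing \eqref{intensity} with $r=1$ and using Lemma~\ref{moments} gives
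\begin{equation}\label{first}
n^{-1/2}\E[\Phi(W_n)\tilde N]\longrightarrow\E[\Phi(W)\Lambda_\w(t)].
\end{equation}

\medskip\noindent\textbf{Step 3:} (the second moment)

Expand $\tilde N^2$ as a sum over pairs $(h_1,k_1),(h_2,k_2)$, and put $d=|\tau_{k_1}-\tau_{k_2}|$. Let $d_0=(\log n)^{K_0}/n$, with $K_0$ sufficiently large.

By Lemma~\ref{good}(d), pairs with $d\le d_0$ contribute $\tO(\tilde N)$ on $\Omega_n$. By \eqref{first}, their expected contribution is $\tO(\sqrt n)$.

If $d>d_0$ and both events occur on $\Omega_n$, then Lemma~\ref{good}(c) and the choice of $K_0$ give
\begin{equation}\label{close}
\|u_2-u_1\|=\tO(\sqrt d),\qquad \|u_2-u_1\|\le\sqrt n\,d/\log^3n.
\end{equation}
The sets $h_1,h_2$ are then disjoint. Indeed, a common index $i$ would satisfy
\[
\big|x_i^T(\theta_0(\tau_{k_2})-\theta_0(\tau_{k_1}))\big|=|x_i^T(u_2-u_1)|/\sqrt n\le d/\log n,
\]
whereas the left side is at least $d/\sup g$ by ii) and iii).

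Consider $d_0<d<n^{-\beta}$ and disjoint $h_1,h_2$, and condition as in Step~2. The projection of $A'$ onto $L_{A'}$ is a single point. On $\Omega_n$, the two events therefore confine the projections of $T_1,T_2$ onto $L_{A'}$ to fixed balls of radius $\tO(1)$. When \eqref{close} holds, Lemma~\ref{LLT}(a) with $q=s+1$ bounds the conditional probability of this by
\[
\tO\big(n^{-s-1}d^{-(s+1)/2}\big).
\]
By \eqref{udensity}, the probability that $\|u_1\|\le\rho_n$ and \eqref{close} hold is $\tO(n^{-s}d^{s/2})$. There are at most $n^{2s}$ choices of $h_1,h_2$, so each pair $(k_1,k_2)$ contributes $\tO(n^{-1}d^{-1/2})$. The total for this range is
\[
\tO\Big(\sum_{1\le j\le n^{1-\beta}}(j/n)^{-1/2}\Big)=\tO(n^{1-\beta/2})=o(n).
\]

For $d\ge n^{-\beta}$ we sum \eqref{intensity} with $r=2$ and $\Phi=1$. The resulting Riemann sums converge, by the continuity and the bound in Lemma~\ref{moments}. Hence
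\begin{equation}\label{second}
n^{-1}\E[\tilde N^2]\longrightarrow\E[\Lambda_\w(t)^2].
\end{equation}
By \eqref{tilde}, both \eqref{first} and \eqref{second} hold with $N_n^\w(t)$ in place of $\tilde N$.

\medskip\noindent\textbf{Step 4:} (identification of the limit)

The variables $n^{-1/2}N_n^\w(t)$ are bounded in $L^2$. Let $(W,\xi)$ be a subsequential weak limit of $(W_n,n^{-1/2}N_n^\w(t))$. Uniform integrability and \eqref{first} give $\E[\Phi(W)\xi]=\E[\Phi(W)\Lambda_\w(t)]$ for every $\Phi$ of the form \eqref{Phi}. Thus $\E[\xi\,|\,W]=\Lambda_\w(t)$. By Fatou's lemma and \eqref{second},
\[
\E\big[(\xi-\Lambda_\w(t))^2\big]=\E[\xi^2]-\E[\Lambda_\w(t)^2]\le0,
\]
so $\xi=\Lambda_\w(t)$ almost surely. The same argument identifies each coordinate of a joint limit over finitely many pairs $(\w,t)$. Finally, $N_n^\w(a)\le2$, the processes $N_n^\w$ are nondecreasing, and the limits $\Lambda_\w$ are continuous. Convergence at finitely many levels therefore implies weak convergence in the uniform norm.
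\end{proof}

\section{Pattern stability}

Theorem~\ref{main} alone does not distinguish a constant pattern from one that changes $o(\sqrt n)$ times. The second possibility does not occur. Let $\mathcal H$ be the event that $W(\tau)$ belongs to the closure of $R_\w(\tau)$ for some $\w$ and some $\tau\in[a,b]$.

\begin{corollary}\label{dichotomy}
Under i)--iv), $\P[N_n(b)>0]\to\P[\mathcal H]$, and
\[
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \P\big[0<N_n(b)\le\eta\sqrt n\big]=0.
\]
If $S$ is not a single point, then $0<\P[\mathcal H]<1$, and $n^{-1/2}\E N_n(b)$ has a positive limit.
\end{corollary}

\begin{proof}
Let $\delta(W)=\min_\w\inf_\tau\dist(W(\tau),R_\w(\tau))$. This functional is Lipschitz in the uniform norm, and $\mathcal H=\{\delta(W)=0\}$. By \eqref{change} and Lemma~\ref{good}(a), (b), (e), a change on $\Omega_n$ implies $\delta(W_n)=\tO(n^{-1/4})$. Hence
\[
\limsup_n\P[N_n(b)>0]\le\P[\mathcal H].
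\]
With $\Lambda=\sum_\w\Lambda_\w(b)$, Theorem~\ref{main} gives $\liminf_n\P[N_n(b)>\eta\sqrt n]\ge\P[\Lambda>\eta]$. The first two assertions follow once we show that $\Lambda>0$ almost surely on $\mathcal H$.

The relative boundary of $R_\w(\tau)$ is contained in finitely many affine spaces of codimension two, each Lipschitz in $\tau$. For one such space, take a Lipschitz $\Sigma$-orthonormal pair of normals. The two corresponding coordinates of $W$, measured from the space, form a planar Brownian motion plus a drift with almost surely bounded derivative. By Girsanov's theorem and localization, the law of this process is absolutely continuous with respect to that of planar Brownian motion with the same initial distribution. It therefore avoids the origin. Thus $W$ meets walls only in their relative interiors.

The same absolute continuity shows that the support of $d\ell_\w$ is the whole zero set of $Z_\w$. If $W(\tau^*)$ lies in the relative interior of $R_\w(\tau^*)$, then $W(\tau)\in R_\w(\tau)$ at all zeros $\tau$ of $Z_\w$ near $\tau^*$. Since $\kappa_\w>0$, this gives $\Lambda_\w(b)>0$.

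If $S$ is not a point, there is at least one wall, and $\E\Lambda>0$ by Lemma~\ref{moments}. This gives the claim about the mean and $\P[\mathcal H]>0$. Now take $v$ in the relative interior of $S$. In the metric given by $C(\tau)^{-1}$, the projection onto $S$ of a point in the closure of $R_\w(\tau)$ belongs to the proper face $A'$. So the constant path $v$ has $\delta(v)>0$. The law of $W$ has full support in $C([a,b],\R^p)$, and hence $\P[\mathcal H]<1$.
\end{proof}

The corollary applies to $\alpha f$ for every fixed $\alpha>0$. Under the irrepresentability condition, a large $\alpha$ brings the limiting probability of pattern recovery at a given level close to one \cite{HWB,HWBK}. The expected number of changes over $[a,b]$ nevertheless grows like $\sqrt n$, unless $S$ is a point.

\section{Examples}

\subsection{The location model}

In the location model, $C(\tau)$ is a positive multiple of $\Sigma$. Since $K_A$ is a cone, the walls $R_\w=A'+\Sigma K_A$ do not move. The process $\nu^TW$ is a standard Brownian bridge, and $\ell_\w$ is its local time at a fixed level.

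\begin{proposition}\label{location}
In the location model, $\kappa_\w$ is a constant in $(0,1]$, and the limit in Theorem~\ref{main} does not depend on the error distribution. If $z$ is Gaussian, then $\kappa_\w$ depends only on $s=\dim L_A$ and equals
\[
\kappa_s=\frac{\sqrt{2s}}{\pi}\,\frac{\Gamma(s/2)}{\Gamma((s+1)/2)}.
\]
In particular, $\kappa_1=\sqrt{2/\pi}$, $\kappa_2=4\pi^{-3/2}$, and $\kappa_s\to2/\pi$ as $s\to\infty$.
\end{proposition}

\begin{proof}
The factors $g_\tau$ cancel in \eqref{kappa}. Choose $U$ to be $\Sigma$-orthonormal with first column $e_1$. Since $\mu=\Sigma e_1$, the first row of the matrix defining $D'$ is $(1,0,\dots,0)$. Let $\xi_1=(1,\dots,1)^T,\xi_2,\dots,\xi_{s+1}$ be the columns of $(XU,X\nu)$. Then
\[
D=\det(\xi_1,\dots,\xi_s),\qquad D'=\det(\xi_2,\dots,\xi_{s+1}).
\]
The rows are independent and have identity second moment matrix, so $\E D^2=\E D'^2=s!$. The Cauchy--Schwarz inequality gives $\kappa_\w\le1$.

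For Gaussian $z$, the columns $\xi_2,\dots,\xi_{s+1}$ are independent standard normal vectors. Let $V$ be the volume spanned by $\xi_2,\dots,\xi_s$, with $V=1$ if $s=1$, and let $\mathbf n$ be a unit normal to these columns with a random sign. Then $\mathbf n$ is uniform on the sphere and independent of $V$, and
\[
|D|=V|\mathbf n^T\xi_1|,\qquad |D'|=V|\mathbf n^T\xi_{s+1}|.
\]
Since $\E(\mathbf n^T\xi_1)^2=1$, we get $\kappa_\w=\sqrt{2/\pi}\,\sqrt s\,\E|\mathbf n_1|$. The formula follows from $\E|\mathbf n_1|=\Gamma(s/2)/(\sqrt\pi\,\Gamma((s+1)/2))$.
\end{proof}

For the Lasso, $s-1$ is the number of nonzero slopes in the pattern $A$. For SLOPE with strictly decreasing positive weights, it is the number of nonzero clusters.

\begin{example}\label{ex:one}
Let $p=2$, $\E z=0$, $\E z^2=1$ and $f(\theta)=\alpha|\theta_2|$, and let the true slope be zero. Then $s=1$ and $\kappa_\w=\E|z|$, the usual constant for crossings of a random walk. It equals $\sqrt{2/\pi}$ for a Gaussian covariate and $\sqrt3/2$ for a uniform one. The matrices $C(\tau)$ and $\Sigma$ are the same in the two cases.
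\end{example}

\begin{example}
Let $z$ be standard Gaussian and $f(\theta)=\alpha\sum_{j\ge2}|\theta_j|$. Suppose that $k$ slopes are nonzero, and let $\mathcal N$ index the remaining slopes. Write $\ell_j^{\pm\alpha}$ for the local times of the independent bridges $B_j$ at $\pm\alpha$. Then
\[
\frac{N_n(b)}{\sqrt n}\overset{d}{\longrightarrow}\sum_{j\in\mathcal N}\int_a^b\kappa_{s_j(\tau)}\,d\big(\ell_j^{\alpha}+\ell_j^{-\alpha}\big)(\tau),
\]
where $s_j(\tau)=1+k+\#\{l\in\mathcal N\setminus\{j\}:|B_l(\tau)|>\alpha\}$. With a single null variable,
\[
\frac{\E N_n(b)}{\sqrt n}\longrightarrow2\kappa_{k+1}\int_a^b\frac{e^{-\alpha^2/(2\tau(1-\tau))}}{\sqrt{2\pi\tau(1-\tau)}}\,d\tau.
\]
\end{example}

\subsection{Unpenalized regression quantiles}

A one-sided penalty turns Theorem~\ref{main} into a statement about the estimator of \cite{KB}.

\begin{corollary}
Assume i)--iii), and suppose that $\theta_{0,j}(\tau)=0$ on $[a,b]$ for some $j\ge2$. Let $M_n$ be the number of sign changes on $[a,b]$ of the $j$th coefficient of the unpenalized regression quantile process. Then
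\[
\frac{M_n}{\sqrt n}\overset{d}{\longrightarrow}\int_a^b\kappa(\tau)\,d\ell(\tau).
\]
Here $\nu(\tau)$ is the multiple of $C(\tau)^{-1}e_j$ with $\nu^T\Sigma\nu=1$, $\ell$ is the local time of $\nu^TW$ at zero, and $\kappa$ is given by \eqref{kappa} with $U$ a basis of $e_j^\perp$. In the location model with Gaussian $z$, the limit is $\kappa_{p-1}$ times the local time at zero accumulated on $[a,b]$ by a standard Brownian bridge.
\end{corollary}

\begin{proof}
Take $f(\theta)=\max(\theta_j,0)$, so that $S$ is the segment from $0$ to $e_j$. Apart from finitely many levels, both the penalized and the unpenalized problem have unique solutions, and the unpenalized one has $\theta_j\ne0$ almost surely. The two convex objectives agree on the open set $\{\theta_j<0\}$. Hence one solution lies in this set if and only if the other does. It follows that $M_n=N_n^\w(b)$ for $\w=(S,\{0\})$. For this wall $K_S=e_j^\perp$, so $R_\w(\tau)$ is the entire hyperplane $\nu(\tau)^\perp$. Theorem~\ref{main} and Proposition~\ref{location} give the result.
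\end{proof}

\section{Discussion}

At one quantile level, the distribution of the selected pattern is described by the Hessian and the score covariance. Over an interval of levels, the same matrices determine the walls and the probability that the pattern changes at all. The number of changes also depends on the interpolated observations, through the weights \eqref{kappa}. Since all these changes occur while the true pattern is constant, frequent switching of the selected model across quantiles is not by itself evidence that the true model varies.

The proof uses a fixed dimension, continuously distributed covariates and levels bounded away from $0$ and $1$. It also uses the piecewise constant solution path, so it does not cover the Elastic Net or smoothed quantile losses. We leave open how the count behaves in those cases, and near a level at which the true pattern changes.

\appendix
\section{Appendix}

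\subsection{Uniform bounds for the solution path}\label{app:good}

\begin{proof}[Proof of Lemma~\ref{good}]
Part (a) follows from i), a union bound and Bernstein's inequality.

The Vapnik--Chervonenkis relative deviation inequalities \cite[Theorem 5.1]{BBL}, with failure probability $e^{-\log^2n}$, give the following for any fixed VC class. With overwhelming probability, every set $E$ in the class contains
\[
n\P(E)+\tO\big(1+\sqrt{n\P(E)}\big)
\]
observations. Apply this to intersections of three half-spaces in the variables $(y,x)$. By ii), the set $\{x^T\theta\le y<x^T\theta'\}$ has probability $O(\|\theta'-\theta\|)$. Intersect it, or the set $\{y<x^T\theta\}$, with $\{\pm e_j^Tx>t\}$ and integrate over $0\le t\le\log^2n$. The expectation of the remaining tail is negligible by i). With $m(\theta)=\E[xF(x^T\theta|x)]$, we obtain, uniformly in all arguments,
\begin{align}
\Psi_n(\tau,\theta)&=n(\tau\mu-m(\theta))+\tO(\sqrt n),\label{vc1}\\
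\Psi_n(\tau,\theta')-\Psi_n(\tau,\theta)&=-n(m(\theta')-m(\theta))+\tO\big(1+\sqrt{n\|\theta'-\theta\|}\big),\label{vc2}\\
\#\{i:|y_i-x_i^T\theta|\le\eta\}&=\tO(1+n\eta).\label{vc3}
\end{align}
Let $\Omega_n$ be the event on which (a) and these bounds hold.

The derivative $\E[g(x^T\theta|x)xx^T]$ of $m$ is positive semidefinite and Lipschitz. At $\theta_0(\tau)$ it equals $C(\tau)$, and $m(\theta_0(\tau))=\tau\mu$. Part (e) follows from \eqref{vc2} and a Taylor expansion. Integrating the derivative along a ray from $\theta_0(\tau)$ also gives
\[
\|m(\theta)-\tau\mu\|\ge c\min\{1,\|\theta-\theta_0(\tau)\|\}.
\]
A minimizer has $\Psi_n(\tau,\theta)=O(\sqrt n)$ by \eqref{KKT}. Together with \eqref{vc1}, this proves (b).

For (c), let $\theta,\theta'$ be the minimizers, and put $d=|\tau'-\tau|$ and $w=(u'-u)/\sqrt n$. By \eqref{KKT},
\[
\Psi_n(\tau',\theta')-\Psi_n(\tau,\theta)=\sqrt n(v'-v)+\tO(1),
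\]
with $v\in\partial f(\theta)$ and $v'\in\partial f(\theta')$. Both lie in $S$ by (b), so $v'-v$ is orthogonal to $\theta_0(\tau)$ and $\theta_0(\tau')$. Monotonicity of $\partial f$ gives
\[
(v'-v)^Tw=(v'-v)^T(\theta'-\theta)\ge0.
\]
Next, $\theta'-w=\theta_0(\tau')+u/\sqrt n$. Since $\theta_0$ and the derivative of $m$ are Lipschitz,
\[
m(\theta'-w)-m(\theta)=(\tau'-\tau)\mu+\tO(d/\sqrt n).
\]
Combining this with \eqref{vc2}, part (a) and $\|\theta'-\theta\|\le\|w\|+O(d)$ yields
\[
\Psi_n(\tau',\theta')-\Psi_n(\tau,\theta)=-n\big(m(\theta')-m(\theta'-w)\big)+\tO\big(1+\sqrt{n\|w\|}+\sqrt{nd}\big).
\]
Take the inner product with $w$ and use $w^T(m(\theta')-m(\theta'-w))\ge c\|w\|^2$. We get
\[
n\|w\|=\tO\big(1+\sqrt{n\|w\|}+\sqrt{nd}\big).
\]
Hence $n\|w\|=\tO(1+\sqrt{nd})$, which is (c).

Finally, by (c), all minimizers in an interval of length $\tO(1/n)$ lie within $\tO(1/n)$ of one point. By (a) and \eqref{vc3}, together they interpolate $\tO(1)$ observations. These form $\tO(1)$ sets $h$ of size at most $p$, and (d) follows from Lemma~\ref{path}.
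\end{proof}

\subsection{The local limit theorem}\label{app:LLT}

\begin{proof}[Proof of Lemma~\ref{LLT}]
Fix $\rho$ with $\P[\|x\|\le\rho]>0$, and let $\tilde x,\tilde x'$ be independent copies of $x$ conditioned on this event. Write $[\xi]=\min\{1,\dist(\xi,2\pi\mathbb Ze_1)\}$. Then
\begin{equation}\label{cramer}
\E\big[1-\cos(\eta^T\tilde x-\eta'^T\tilde x')\big]\ge c\,[\eta-\eta']^2\qquad(\eta,\eta'\in\R^p).
\end{equation}
To see this, regard the left side as a continuous function of $\eta_1-\eta_1'$ modulo $2\pi$ and the other $2p-2$ coordinates. Because $z$ has a density, this function vanishes only at the origin and has a positive definite Hessian there. It tends to $1$ at infinity by the Riemann--Lebesgue lemma. These facts imply \eqref{cramer}.

Let $r=2$ and $\theta_j=\theta_0(\tau_j)+u_j/\sqrt n$. In both parts of the lemma, $\|u_2-u_1\|\le\sqrt n\,d/\log n$ for large $n$. By ii) and iii), uniformly for $\|x\|\le\rho$,
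\[
F(x^T\theta_2|x)-F(x^T\theta_1|x)=d+O\Big(\frac{\|u_2-u_1\|+d\|u_1\|}{\sqrt n}\Big)\ge d/2.
\]
Given such an $x$, the response thus lies below both fitted values, between them, or above both with probabilities at least $c$, $d/2$ and $c$.

Let $Y=(Y_1,Y_2)$ be one summand of $(T_1,T_2)$, with characteristic function $\varphi$. Put $\eta_*=\tau_1\xi_1+\tau_2\xi_2$. In the three cases above, $\xi^TY=\eta^Tx$ with $\eta$ equal to $\eta_*-\xi_1-\xi_2$, $\eta_*-\xi_2$ and $\eta_*$. For an independent copy $Y'$, we have $1-|\varphi(\xi)|^2=\E[1-\cos(\xi^T(Y-Y'))]$. Keep only the outcomes in which $Y$ is in the first or second case and $Y'$ is in the third. Then \eqref{cramer} gives
\begin{equation}\label{cf}
1-|\varphi(\xi)|^2\ge c\big([\xi_1+\xi_2]^2+d\,[\xi_2]^2\big).
\end{equation}
For $r=1$, the same argument gives the lower bound $c[\xi_1]^2$.

\emph{Part (a).} Esseen's inequality \cite{Esseen} bounds the probability that a random vector lies in a unit ball by a dimensional constant times the integral, over $\|\xi\|\le1/2$, of the modulus of its characteristic function. By \eqref{cf}, the probability in (a) is therefore at most a constant times
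\[
\int_{\R^q\times\R^q}\exp\big(-cn(\|\xi_1+\xi_2\|^2+d\|\xi_2\|^2)\big)\,d\xi=O(n^{-q}d^{-q/2}).
\]

\emph{Part (b).} We have $\E[\Phi(W_n^\circ)e^{\mathrm i\xi^TT}]=\varphi_\Phi(\xi)^{n'}$, where $\varphi_\Phi$ is obtained from $\varphi$ by adding a phase of size $O(\|x\|/\sqrt n)$. Restrict the first coordinate of each $\xi_j$ to $[-\pi,\pi]$. From \eqref{cf} and the inequality $1-\cos A\le2(1-\cos(A+B))+2(1-\cos B)$, we obtain
\begin{equation}\label{cfPhi}
1-|\varphi_\Phi(\xi)|^2\ge cn^{-\beta}\min\{1,\|\xi\|^2\}-O(1/n).
\end{equation}
The added noise multiplies the transform by a Gaussian factor whose integral over this domain is polynomial in $n$. Fourier inversion therefore applies.

Put $\xi=\zeta/\sqrt n$. By \eqref{cfPhi}, the region $\|\zeta\|>n^\beta$ contributes at most a power of $n$ times $e^{-cn^\beta}$. On $\|\zeta\|\le n^\beta$, the Gaussian factor is $1+O(n^{-2})$. Lemma~\ref{good}(e) remains valid after removing at most $2p$ observations. Together with the third-order expansion of the characteristic function of an i.i.d.\ sum, it gives
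\[
\varphi_\Phi(\zeta/\sqrt n)^{n'}=e^{-\mathrm i\sum_j\zeta_j^TC(\tau_j)u_j}\,\hat\gamma(\zeta)+\tO(n^{\beta-1/4})+O(n^{3\beta-1/2}).
\]
Here $\hat\gamma(\zeta)=\E[\Phi(W)\exp(\mathrm i\sum_j\zeta_j^TW(\tau_j))]$ is the Fourier transform of $\gamma^\Phi_{\boldsymbol\tau}$. The region has volume $O(n^{2p\beta})$ and $(2p+1)\beta=1/10$, so the integrated error is $O(n^{-1/8})$.

The covariance matrix of $(W(\tau_j))_j$ has smallest eigenvalue at least $cn^{-\beta}$. Hence $|\hat\gamma(\zeta)|=O(\exp(-cn^{-\beta}\|\zeta\|^2))$. Its integral over $\|\zeta\|>n^\beta$ is negligible, which proves the formula for the density. The same bound gives
\[
\int(1+\|\zeta\|)\,|\hat\gamma(\zeta)|\,d\zeta=O(n^{(2p+1)\beta/2})=O(n^{1/20}),
\]
and this bounds $\gamma^\Phi_{\boldsymbol\tau}$ and its gradient.
\end{proof}

\subsection{Moments of the local time}\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{moments}]
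Let $\sigma_\tau$ be surface measure on $\aff(R_\w(\tau))$ divided by $\|\nu(\tau)\|$. For a bounded Borel function $H$, write $I(H)=\int_a^tH(\tau,W(\tau))\,d\ell_\w(\tau)$. We first show that
\begin{equation}\label{kac}
\E\Big[\Phi(W)\prod_{j\le r}I(H_j)\Big]=\int_{[a,t]^r}\int\gamma^\Phi_{\boldsymbol\tau}(w)\prod_{j\le r}H_j(\tau_j,w_j)\,\sigma_{\tau_j}(dw_j)\,d\tau_j,\qquad r=1,2.
\end{equation}

Given $W$ up to time $\tau$, the variable $Z_\w(\tau')$ is Gaussian with variance at least $c(\tau'-\tau)$. For any fixed number of ordered levels, the joint density of the values of $Z_\w$ is therefore
\begin{equation}\label{densitybound}
O\Big(\prod_{j\ge2}(\tau_j-\tau_{j-1})^{-1/2}\Big).
\end{equation}
The measures $(2\eta)^{-1}\1\{|Z_\w(\tau)|<\eta\}\,d\tau$ converge weakly to $d\ell_\w$ almost surely, and their masses are bounded in $L^3$ by \eqref{densitybound}. For continuous, compactly supported $H_j$, compute the left side of \eqref{kac} with these measures and let $\eta\downarrow0$. Uniform integrability, and dominated convergence with the bound \eqref{densitybound}, give \eqref{kac}. Both sides are integrals of $\prod_jH_j$ against finite complex measures, so the identity extends to bounded Borel $H_j$.

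Apply \eqref{kac} to $H_j(\tau,w)=\kappa_\w(\tau)\1\{w\in R_\w(\tau)\}$. It remains to show that, in the coordinates $w=v+Cu$ on the wall,
\begin{equation}\label{jacobian}
\kappa_\w(\tau)\,\sigma_\tau(dw)=k_\w(\tau)\,du\,dv.
\end{equation}
We suppress $\tau$ and write $L=L_A$, $L'=L_{A'}$ and $\delta=\dist(\nu,L)$. Let $C_L$ and $C_{L'}$ be the restrictions of the quadratic form $C$ to these spaces. Parametrize $\R^p$ by
\[
w=v+Cu+\lambda\,\frac{C\nu}{\nu^TC\nu},\qquad(v,u,\lambda)\in\aff(A')\times L\times\R.
\]
Then $\lambda=\nu^T(w-v)$, so the Jacobian $J$ of this map satisfies $\sigma_\tau(dw)=J\,du\,dv$. Projecting onto $L'=\parr(A')^\perp$ gives $J=\det(C_{L'})\,\delta/(\nu^TC\nu)$. Since $\nu$ is $C$-orthogonal to $L$, we also have $\det(C_{L'})\,\delta^2=\det(C_L)\,\nu^TC\nu$. Thus $J=\det(C_L)/\delta$.

For orthonormal $U$, expanding the squared determinant gives
\[
\E\Big[D^2\prod_{i\le s}g_\tau(x_i)\Big]=s!\,\det(C_L).
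\]
Choose $e_1$ as the first column of $U$, and subtract the first row of the matrix defining $D'$ from the others. This shows that $|D'|=\delta\Delta$. Substitution in \eqref{kappa} gives $\kappa_\w=k_\w\,\delta/\det(C_L)=k_\w/J$, which is \eqref{jacobian}.

The continuity statements follow from \eqref{psi} by dominated convergence. Finally, $\psi_2^1(\tau_1,\tau_2)$ is at most a constant times the density of $(Z_\w(\tau_1),Z_\w(\tau_2))$ at the origin, so \eqref{densitybound} gives the stated bound.
\end{proof}

\end{document}
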